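# Random Weyl coefficients in prime dimension: the optimal order and a hitting time for low-rank uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be prime, and reveal the $p^2$ Weyl coefficients of a complex $p\times p$ matrix in a uniformly random order. We prove that, with probability tending to one, the first $(2+\varepsilon)p\log p+O_\varepsilon(Rp)$ coefficients determine all matrices of rank at most $R$ simultaneously. The order $p(R+\log p)$ is optimal for every $1\le R\le p/2$, and the constant $2$ is optimal for $R=o(\log p)$. For $R$ up to a small multiple of $\log p$ we identify the exact stopping time. With probability tending to one, uniqueness begins at the first step at which every affine line of $\mathbb F_p^2$ contains $2R$ revealed labels. For fixed $R$ this gives a Gumbel limit law. The proof reduces a low-rank matrix modulo $p$ to a polynomial with few independent derivatives, covers sparse supports by lines, and counts the polynomials on those lines through a weighted recurrence. The results concern exact uniqueness: at sampling density at most $1/2$, restricted isometry fails with $o(Rp\log p)$ coefficients. Efficient recovery and the leading constant for larger ranks remain open.

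## 1 Thresholds and the main results

Fix a prime $p$. Write $G=\mathbb F_p^2$ and $\omega=e^{2\pi i/p}$, and let

$$Xe_j=e_{j+1},\qquad Ze_j=\omega^je_j,\qquad W(a,b)=X^aZ^b,\qquad (a,b)\in G.$$

Every $C\in M_p(\mathbb C)$ has a unique expansion $C=\sum_{g\in G}c_gW(g)$. Its support is the set of labels $g$ with $c_g\ne0$. For $1\le t\le p$, say that $\Omega\subseteq G$ *detects rank $t$* if it meets the support of every nonzero matrix of rank at most $t$.

For $R\le p/2$, the coefficients indexed by $\Omega$ determine every matrix of rank at most $R$ exactly when $\Omega$ detects rank $2R$. Detecting rank one means that the Gabor system $\{W(g)v:g\in\Omega\}$ spans $\mathbb C^p$ for every nonzero window $v$.

Two conditions are necessary for detecting rank $t$ (Lemma 11). The set must have at least $t(2p-t)$ labels, and it must contain at least $t$ points of each of the $p^2+p$ affine lines of $G$. Order $G$ uniformly at random, and define

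$$\tau_t=\min\{m:\text{the first $m$ labels detect rank }t\},$$

$$\lambda_t=\min\{m:\text{every line contains at least $t$ of the first $m$ labels}\}.$$

Thus $\tau_t\ge\max\{t(2p-t),\lambda_t\}$. We show that these two obstructions account for the order of $\tau_t$ at every rank, and for its exact value at small ranks. Logarithms are natural. "With high probability" means with probability tending to one as $p\to\infty$ through the primes.

**Theorem 1** (Optimal order)**.** *For each $0<\varepsilon\le1$ there is a constant $K_\varepsilon$ such that, for every prime $p$ and every $1\le t\le p$,*

$$\mathbb P\big(\tau_t>(2+\varepsilon)\,p\log p+K_\varepsilon\,tp\big)\le32\,p^{-\varepsilon/2}.$$

**Theorem 2** (Hitting time)**.** *There is an absolute constant $c>0$ such that $\tau_t=\lambda_t$ with high probability, uniformly for $1\le t\le c\log p$.*

**Corollary 3** (Threshold laws)**.** *Let $p\to\infty$ through the primes.*

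1. *There is an absolute constant $K$ such that, uniformly for $1\le t\le p$, with high probability*
$$\tfrac12\,p(t+\log p)\le\tau_t\le K\,p(t+\log p).$$
2. *If $t=o(\log p)$, then $\tau_t/(p\log p)\to2$ in probability.*
3. *For fixed $t\ge1$ and $x\in\mathbb R$,*
$$\mathbb P\Big(\tau_t\le p\big(2\log p+(t-1)\log(2\log p)+x\big)\Big)\longrightarrow\exp\Big(-\frac{e^{-x}}{(t-1)!}\Big).$$

Our starting point is Eriksson's study of rank and Weyl support [1]. In even dimensions with prime factors only $2$ and $3$, it determines how many coefficients an adversary may erase, and its extremal matrices are scalar Fourier examples. Theorem 2 is a counterpart for random erasures in prime dimension. Almost all coefficients may then be erased, yet the last obstruction to disappear is again scalar: it is a matrix supported on one line.

For vectors of prime length, Tao's uncertainty principle [2] implies that any $2R$ Fourier coefficients determine an $R$-sparse vector; see [3]. For matrices, the line condition rules out such a statement about all sets of a given small size. Random sets are the natural substitute. For an orthogonal basis of unitaries in dimension $d$, Gross [4] recovers a fixed matrix of rank $R$ from $O(Rd\log^2d)$ random coefficients. Liu [5] recovers all such matrices from $O(Rd\log^6d)$ coefficients by proving restricted isometry. That uniform bound is the one recorded in the recent survey [6].

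Those theorems apply to more bases and also supply algorithms. For uniqueness in prime dimension, Theorem 1 removes every logarithmic factor once $R\ge\log p$. Proposition 14 shows that no improvement of the restricted isometry estimates could give this bound.

Several ingredients have earlier sources. Reduction at a prime above $p$ is the device used to prove Chebotarëv's theorem in [2, 7]. The dimension of a space of derivatives is the complexity measure of Nisan and Wigderson [8]. Lemma 6 is a covering statement of the kind that Szőnyi and Weiner [9] proved for words of weight below $\sqrt{p/2}\,(p+1)$ in the code of the projective plane; see also [10]. Its proof uses the Frobenius and tangent-line idea of Stöhr and Voloch [11]. Lemma 8 combines a weighted form of the zero-pattern bound of Rónyai, Babai and Ganapathy [12] with a version of the double-sampling argument for $\varepsilon$-nets [13]. We prove each of these statements in the form needed. The step that removes the last logarithm is the weighted parametrization in Lemma 9.

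## 2 Reduction modulo $p$ and line covers

By Chevalley's extension theorem, the field $\mathbb C$ has a valuation ring $\mathcal O$ whose maximal ideal contains $p$. Its residue field $\mathbb K$ is algebraically closed of characteristic $p$, and $\omega$ reduces to $1$.

We identify a function $F:G\to\mathbb K$ with its reduced polynomial, which has degree less than $p$ in each of the variables $a,b$. The total degree $\deg F$ is the least degree of any polynomial representing the function. A function supported at exactly one point has degree $2p-2$.

Let $V_F$ be the span of the translates of $F$. Call $F$ *$t$-small* if $F\neq0$ and $\dim V_F\le tp$. Both $\deg F$ and $\dim V_F$ are unchanged by invertible affine substitutions over $\mathbb F_p$, and we use such substitutions freely.

**Lemma 4** (Reduction)**.** *If $C\ne0$ has rank at most $t$, then some $t$-small function has its support inside that of $C$.*

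*Proof.* Divide $C$ by a coefficient of least valuation. All $c_g$ then lie in $\mathcal O$, and their residues form a nonzero function $F$. Left multiplication by $C$ on $M_p(\mathbb C)$ has rank $p\operatorname{rank}C\le tp$. In the Weyl basis its $(g,h)$ entry is $c_{g-h}$ times a power of $\omega$. Vanishing minors remain zero after reduction, so the matrix $(F(g-h))_{g,h}$ has rank at most $tp$. Its columns are the translates of $F$. □

**Lemma 5** (Leading monomials)**.** *The space $V_F$ is the span of the partial derivatives of $F$ of all orders. Suppose $F$ is $t$-small. If a nonzero element of $V_F$ has leading monomial $a^ib^j$ in some monomial order, then $(i+1)(j+1)\le tp$. In particular,*

$$\deg F\le p+t-2.$$

*Proof.* Taylor's formula gives

$$F(a+u,b+v)=\sum_{0\le i,j<p}\frac{u^iv^j}{i!\,j!}\,\partial_a^i\partial_b^jF(a,b).$$

The $p^2$ functions $u^iv^j$ are independent on $G$, which proves the first assertion. An element with leading monomial $a^ib^j$ has $(i+1)(j+1)$ derivatives with distinct leading monomials, which proves the second. For the last, apply this to $F$ in an order refining total degree, and use

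$$(i+1)(j+1)-p(i+j+2-p)=(p-1-i)(p-1-j)\ge0.\qquad\square$$

The *cover degree* of a nonzero function $F$ is the least degree $k$ of a nonzero polynomial $\Gamma\in\mathbb K[a,b]$ vanishing on its support. No nonzero polynomial of degree less than $k$ vanishes there, so $\binom{k+1}2\le|\operatorname{supp}F|$. Hence

$$1\le k\le\sqrt{2\,|\operatorname{supp}F|}.\tag{1}$$

The polynomial $\Gamma F$ vanishes on $G$. If $F$ is $t$-small, division by $a^p-a$ and $b^p-b$ therefore gives, in any affine coordinates,

$$\Gamma F=U_1(a^p-a)+U_2(b^p-b),\qquad \deg U_1,\ \deg U_2\le k+t-2.\tag{2}$$

We put $U_0=aU_1+bU_2$. Given a family of lines, call a point *private* if it lies on exactly one of them.

**Lemma 6** (Line covers)**.** *Let $F$ be $t$-small with cover degree $k$, and suppose $3k+2t\le p$. Then, up to a scalar, $\Gamma$ is the product of the equations of $k$ distinct lines of $G$. Each of these lines has at least $p-t-k+2$ private points in the support of $F$.*

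*Proof.* The top form of $\Gamma$ has at most $k<p+1$ projective zeros. After a linear substitution over $\mathbb F_p$, the coefficient of $b^k$ is therefore nonzero. Let $\gamma$ be an irreducible factor of $\Gamma$, of total degree $e$. We may take $\gamma$ monic of degree $e$ in $b$. Work in the domain $A=\mathbb K[a,b]/(\gamma)$, where (2) reads

$$U_1a^p+U_2b^p=U_0.\tag{3}$$

If $U_2=0$ in $A$, then $U_1(a^p-a)=0$, and so $U_1=0$ as well. Dividing (2) by $\gamma$ would show that $\Gamma/\gamma$ vanishes on the support of $F$, contrary to minimality. Thus $U_2\ne0$ in $A$.

The derivation $\theta=(\partial_b\gamma)\partial_a-(\partial_a\gamma)\partial_b$ acts on $A$ and kills $a^p$ and $b^p$. Apply it to (3) and eliminate $b^p$:

$$(U_1\theta U_2-U_2\theta U_1)\,a^p=U_0\theta U_2-U_2\theta U_0.$$

The right side has degree at most $3k+2t-5<p$. The ring $A$ is free over $\mathbb K[a]$ with basis $1,b,\dots,b^{e-1}$, and reduction to this basis does not raise total degree. The left side has all its coordinates divisible by $a^p$, so both sides vanish. Consequently $\theta$ kills

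$$z=U_1/U_2\qquad\text{and}\qquad y=U_0/U_2=za+b.$$

Since $e<p$, the element $\partial_b\gamma$ is nonzero in $A$. Choose a point $(a_0,b_0)$ of the curve $\gamma=0$ at which $U_2\,\partial_b\gamma\ne0$, and expand in the local parameter $u=a-a_0$. There $\theta$ is a unit times $d/du$, so $y,z\in\mathbb K[[u^p]]$. If $y_0,z_0$ are their constant terms, then

$$b=y-za\equiv y_0-z_0a\pmod{u^p}.$$

The polynomial $\gamma(a,y_0-z_0a)$ thus vanishes to order $p$ at $a_0$. Its degree is less than $p$, so it is zero. Irreducibility now forces $\gamma$ to be linear.

By minimality, $\Gamma$ has no repeated factor, and the function $(\Gamma/\gamma)F$ is nonzero. This function is supported on $\gamma=0$ and has degree at most $p+t+k-3<2p-2$. Its support therefore has at least two points, so the line is defined over $\mathbb F_p$. In the coordinates $(a,\gamma)$ the function is $(1-\gamma^{p-1})Q(a)$, with $\deg Q\le t+k-2$. Each of the at least $p-t-k+2$ points of the line with $Q\ne0$ is private and belongs to the support of $F$. □

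For Theorem 2 we need the exact number of zeros on each line when there are few lines. The bound on $\deg F$ alone does not give it. It allows weights such as $1/a$ on concurrent lines, as in the odd codewords of [10]. The bound on $\dim V_F$ excludes these.

**Lemma 7** (Few lines)**.** *Let $p$ be sufficiently large, and let $F$ be $t$-small with cover degree $k$, where $t,k\le p^{1/10}$. On each line supplied by Lemma 6, the function $F$ vanishes at no more than $t-1$ private points.*

*Proof.* Choose coordinates in which a given line $\ell$ of the family is $a=0$, and write $\Gamma=a\Gamma'$. Setting $a=0$ in (2) shows that $a$ divides $U_2$. Dividing (2) by $a$ then shows that $F$ agrees, at the private points of $\ell$, with the nonzero rational function

$$\rho_\ell(b)=-U_1(0,b)/\Gamma'(0,b).$$

We first prove that $\rho_\ell$ is a polynomial. Put $n=\lfloor\sqrt{tp}\rfloor$. Since $(n+1)^2>\dim V_F$, there is a nonzero operator

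$$P=\sum_{i=0}^nP_i(\partial_b)\,\partial_a^i,\qquad \deg P_i\le n,$$

with constant coefficients and $PF=0$. By (2),

$$a^pP(U_1/\Gamma)+b^pP(U_2/\Gamma)=P(U_0/\Gamma).$$

Each $\Gamma^{2n+1}P(U_j/\Gamma)$ is a polynomial of degree at most $2nk+k+t-1<p$. Comparing the monomials divisible by $a^p$ gives $P(U_1/\Gamma)=0$.

In $\mathbb K(b)((a))$, the polar part of $U_1/\Gamma$ is $-\rho_\ell/a$. Let $i$ be the largest index with $P_i\ne0$. The coefficient of $a^{-i-1}$ in $P(U_1/\Gamma)$ is $\pm i!\,P_i(\partial_b)\rho_\ell$, so $P_i(\partial_b)\rho_\ell=0$. A pole of $\rho_\ell$ would have order $r<k$. Since $r+n<p$, it would produce a pole of $P_i(\partial_b)\rho_\ell$ of order exactly $r+\deg P_i$. Thus $\rho_\ell$ is a polynomial, of degree at most $k+t-2$.

Let $F_\ell$ equal $\rho_\ell$ on $\ell$ and zero elsewhere. The function $F-\sum_\ell F_\ell$ has degree at most $p+k+t-3$, and it is supported on at most $\binom k2$ intersection points. If it were nonzero, multiplication by fewer than $k^2$ linear polynomials would leave a function supported at one point. That function would have degree less than $2p-2$, which is impossible. Hence $F=\sum_\ell F_\ell$.

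It remains to bound the degrees. Make any chosen direction of the family vertical, and write

$$\sum_{\ell\text{ vertical}}F_\ell=\sum_{j=0}^Jh_j(a)b^j,$$

where $J$ is the largest degree of $\rho_\ell$ on a vertical line. The function $h_J$ is nonzero and is supported on at most $k$ points, so $\deg h_J\ge p-k$.

For each nonvertical line $\ell$, with direction $(1,\sigma)$, apply to $F$ the $(k+t)$th power of the forward difference in that direction. This kills $F_\ell$. On the vertical part, each difference replaces the coefficient of $b^J$ by its forward difference in $a$, lowering its degree by exactly one. We obtain an element of $V_F$ whose leading monomial, in lexicographic order with $b$ first, is $a^ib^J$ with

$$i\ge p-k-k(k+t)\ge p-3p^{1/5}.$$

Lemma 5 gives $(J+1)(p-3p^{1/5})\le tp$. For large $p$ this forces $J\le t-1$. □

## 3 Zero patterns and weighted parameters

Give the labels independent uniform marks in $[0,1]$, and order them by their marks. Let $\Omega_\beta$ be the set of labels with mark at most $\beta$. It contains each label independently with probability $\beta$. It is also an initial segment of the random order, with length independent of that order.

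**Lemma 8** (Weighted sampling bound)**.** *Let $T\subseteq G$, and let $f_x$, $x\in T$, be polynomials in $D$ variables over a field. Suppose the variables have integer weights $1\le w_i\le k$ with*

$$\prod_{i=1}^D\frac k{w_i}\le e^D,$$

*and every $f_x$ has weighted degree at most $2k$. Write $S(\xi)=\{x\in T:f_x(\xi)\ne0\}$. For $0<\beta<1$ and $0<\eta\le1$, the probability that some $S(\xi)$ of size at least $s$ misses $\Omega_\beta$ is at most*

$$(9/\eta)^D\exp\big(-\beta(s-2\eta|T|)\big).$$

*Proof.* For $Y\subseteq T$, let $N(Y)$ count the distinct sets $S(\xi)\cap Y$. Choose a parameter $\xi_A$ for each such set $A$, and put $f_A=\prod_{x\in A}f_x$. Then $f_A(\xi_{A'})\ne0$ exactly when $A\subseteq A'$. This evaluation matrix is triangular when the sets are ordered by size, so the $f_A$ are linearly independent.

Hence $N(Y)$ is at most the number of monomials of weighted degree at most $2k|Y|$. Evaluate the generating function of the monomials at $e^{-\eta/(2k)}$, and use $(1-e^{-u})^{-1}\le1+1/u$. This gives

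$$N(Y)\le e^{\eta|Y|}\prod_i\big(1-e^{-\eta w_i/(2k)}\big)^{-1}\le e^{\eta|Y|}\prod_i\frac{3k}{\eta w_i}\le e^{\eta|Y|}(9/\eta)^D.\tag{4}$$

Put $\pi(Y)=\beta^{|Y|}(1-\beta)^{|T|-|Y|}$. Call $Y\subseteq T$ bad if it misses some $S(\xi)$ of size at least $s$, and fix one such set $S_Y$. The map

$$(Y,A)\longmapsto(Y\cup A,A),\qquad Y\text{ bad},\quad A\subseteq S_Y,$$

is injective, and $A=S_Y\cap(Y\cup A)$ is one of the sets counted by $N(Y\cup A)$. Moreover,

$$\sum_{A\subseteq S_Y}\pi(Y\cup A)=\pi(Y)(1-\beta)^{-|S_Y|}\ge\pi(Y)e^{\beta s}.$$

Therefore

$$e^{\beta s}\sum_{Y\text{ bad}}\pi(Y)\le\sum_{Y\subseteq T}\pi(Y)N(Y)\le(9/\eta)^D\big(1+\beta(e^\eta-1)\big)^{|T|}.$$

Finally, $e^\eta-1\le2\eta$. □

A union of $k$ lines has about $kp$ points. The next lemma describes its $t$-small functions with only $O(tk)$ parameters. The describing polynomials have degree of order $k$, which would cost a factor $\log k$ in an unweighted count. The weights remove that factor.

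**Lemma 9** (Parameters on a union of lines)**.** *Let $T$ be a union of $k\le p/2$ lines. There are polynomials $f_x$ over $\mathbb K$, $x\in T$, in $D\le4tk$ variables that satisfy the hypotheses of Lemma 8 and have the following property. Every $t$-small function supported in $T$ equals $x\mapsto f_x(\xi)$ on $T$ for some $\xi\in\mathbb K^D$.*

*Proof.* Choose coordinates in which none of the lines is vertical. For a function $F$ supported in $T$, put

$$H=\partial_b^{\,p-k}F.$$

This linear map is injective. Indeed, if $H=0$, then for each $a\in\mathbb F_p$ the polynomial $F(a,\cdot)$ has degree less than $p-k$ and at least $p-k$ zeros. Fix a linear left inverse, depending only on $T$. Each value $F(x)$ is then a fixed linear combination of the Taylor data

$$h_{ij}=(\partial_a^i\partial_b^jH)(0,0),\qquad 0\le i<p,\quad 0\le j<k.$$

We use the same notation for all $i,j\ge0$, noting that $h_{ij}=0$ for $j\ge k$.

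Now suppose $F$ is $t$-small, and put $r=2t$. Lemma 5 gives $V_H=\partial_b^{\,p-k}V_F$. Thus $\dim(V_H/\partial_bV_H)$ is the number of Jordan blocks of the nilpotent operator $\partial_b$ on $V_F$ having size greater than $p-k$. This number is at most $tp/(p-k+1)<r$.

The quotient is generated by the image of $H$ under the nilpotent operator $\partial_a$. It is therefore spanned by the $\partial_a^uH$ with $u<r$, and $\partial_a^rH\in\partial_bV_H$. Iterating, and using $\partial_b^kV_H=0$, we find scalars $z_{uv}$ such that

$$\partial_a^rH=\sum_{u=0}^{r-1}\sum_{v=1}^{k-1}z_{uv}\,\partial_a^u\partial_b^vH.$$

Differentiation gives the recurrence

$$h_{i+r,j}=\sum_{u=0}^{r-1}\sum_{v=1}^{k-1}z_{uv}\,h_{i+u,j+v},\qquad i,j\ge0.\tag{5}$$

Take as variables the $r(k-1)$ coefficients $z_{uv}$, with weight $v$, and the $rk$ initial values $h_{ij}$, $i<r$, $j<k$, with weight $k$. Induction on $i$ in (5) expresses every $h_{ij}$ with $j<k$ as a fixed polynomial in these variables, of weighted degree at most $2k-1-j$. Hence each $F(x)$ is a fixed polynomial of weighted degree at most $2k$. There are $D=r(2k-1)\le4tk$ variables, and

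$$\prod_i\frac k{w_i}=\Big(\frac{k^k}{k!}\Big)^r\le e^{kr}\le e^D.\qquad\square$$

## 4 Upper bounds for random samples

Dense supports are handled over $\mathbb C$, and sparse supports after reduction.

**Proposition 10** (Dense and sparse supports)**.** *Let $0<\eta\le1/5$, $1\le t\le\eta p$ and $0<\beta<1$. Put*

$$\mu=\beta p,\qquad B=(p^2+p)\,(9/\eta)^{4t}\,e^{-(1-4\eta)\mu}.$$

1. *The probability that $\Omega_\beta$ misses the support of some matrix of rank at most $t$ with at least $\eta^2p^2/2$ nonzero coefficients is at most*
$$(72/\eta^2)^{2tp}\,e^{-\eta^2\mu p/4}.$$
2. *For $1\le k\le\eta p$, the probability that some $t$-small function of cover degree $k$ vanishes on $\Omega_\beta$ is at most $B^k/k!$.*

*If $\Omega_\beta$ does not detect rank $t$, then one of these events occurs.*

*Proof.* A matrix of rank at most $t$ is the product of a $p\times t$ matrix and a $t\times p$ matrix. Its Weyl coefficients are quadratic polynomials in their $2tp$ entries. Apply Lemma 8 with $T=G$, $k=1$, $s=\eta^2p^2/2$, and $\eta^2/8$ in place of $\eta$. This proves the first bound.

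For the second, note that $3k+2t\le p$. By Lemma 6, the support lies in a union $T$ of $k$ lines and has at least $k(p-t-k)\ge(1-2\eta)kp$ points. Also $|T|\le kp$. For a fixed family of lines, Lemmas 8 and 9 bound the probability by

$$(9/\eta)^{4tk}e^{-(1-4\eta)\mu k}.$$

There are at most $(p^2+p)^k/k!$ families.

Finally, let a nonzero matrix of rank at most $t$ have fewer than $\eta^2p^2/2$ nonzero coefficients, with none in $\Omega_\beta$. Lemma 4 supplies a $t$-small function vanishing on $\Omega_\beta$. By (1), its cover degree is at most $\eta p$. □

*Proof of Theorem 1.* Put $\eta=\varepsilon/24$ and

$$m=\lfloor(2+\varepsilon)p\log p+K_\varepsilon tp\rfloor,$$

where $K_\varepsilon\ge1/\eta$ is chosen below. Since $\tau_t\le p^2$, we may assume $m<p^2$. Then $t\le\eta p$. Take $\beta=m/p^2$, so that

$$\mu\ge(2+\varepsilon)\log p+(K_\varepsilon-1)t.$$

We have $(1-4\eta)(2+\varepsilon)\ge2+\varepsilon/2$. If $K_\varepsilon$ is large enough in terms of $\eta$, then $B\le2p^{-\varepsilon/2}$ and the first bound in Proposition 10 is at most $e^{-tp}$. The probability that $\Omega_\beta$ does not detect rank $t$ is therefore at most

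$$e^{-tp}+e^B-1\le e^{-p}+e^2B\le16p^{-\varepsilon/2}.$$

A binomial variable with integer mean has that mean as a median, so $\mathbb P(|\Omega_\beta|\le m)\ge1/2$. This event is independent of $\{\tau_t>m\}$, and the two together imply that $\Omega_\beta$ does not detect rank $t$. Thus $\mathbb P(\tau_t>m)\le32p^{-\varepsilon/2}$. □

## 5 Lower bounds and the hitting time

### 5.1 The two obstructions

**Lemma 11** (Necessary conditions)**.** *If $\Omega$ detects rank $t$, then $|\Omega|\ge t(2p-t)$, and every line contains at least $t$ points of $\Omega$.*

*Proof.* The matrices of rank at most $t$ form a projective variety of dimension $t(2p-t)-1$. Any fewer than $t(2p-t)$ linear forms have a common zero on it.

Consider a line $g+\mathbb F_pv$. Up to nonzero scalars, its Weyl matrices are $W(g)W(v)^n$, $0\le n<p$. They are independent, so the unitary $W(v)$ has $p$ distinct eigenvalues. Take $t$ of its spectral projections and multiply them on the left by $W(g)$. They span a $t$-dimensional space of matrices of rank at most $t$, all supported on the line. Fewer than $t$ coefficient conditions leave a nonzero element of this space. □

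**Lemma 12** (Time to fill the lines)**.** *The limit in Corollary 3(3) holds with $\lambda_t$ in place of $\tau_t$.*

*Proof.* Take $\beta=\mu/p$, where $\mu=2\log p+(t-1)\log(2\log p)+x$. For each fixed $j\ge0$,

$$\mathbb P\big(\operatorname{Bin}(p-j,\beta)<t\big)\sim\frac{e^{-\mu}\mu^{t-1}}{(t-1)!}\sim\frac{e^{-x}}{(t-1)!\,p^2}.$$

Fix $j$ distinct lines. Each has between $p-j$ and $p$ private points, and these sets are disjoint. The remaining points of the lines number at most $j^2$, and they all miss $\Omega_\beta$ with probability $1-o(1)$. Hence the probability that all $j$ lines have fewer than $t$ sampled points is asymptotic to the $j$th power of the displayed quantity, uniformly in the lines.

The factorial moments now show that the number of such lines converges to a Poisson variable of mean $e^{-x}/(t-1)!$. Since $|\Omega_\beta|=p\mu+o(p)$ with high probability, monotonicity and continuity in $x$ give the assertion. □

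### 5.2 The last obstruction

*Proof of Theorem 2.* Set

$$\eta=10^{-3},\qquad \beta_0=\frac{1.99\log p}{p},\qquad \beta_1=\frac{3\log p}{p}.$$

Choose $c>0$ so small that, for $t\le c\log p$, we have $(9/\eta)^{4t}\le p^{0.01}$ and the first bound of Proposition 10 at $\beta_0$ tends to zero. All estimates below are uniform in this range, for large $p$.

Let $\Omega_*$ consist of the first $\lambda_t$ labels. Markov's inequality, applied to $\eta$ raised to a binomial variable, gives

$$\mathbb P\big(\operatorname{Bin}(n,\beta)<t\big)\le\eta^{-t}e^{-(1-\eta)n\beta}.\tag{6}$$

By (6) and a union bound, with high probability every line contains at least $t$ points of $\Omega_{\beta_1}$. By Lemma 12 for rank one, with high probability some line misses $\Omega_{\beta_0}$. We may thus assume

$$\Omega_{\beta_0}\subseteq\Omega_*\subseteq\Omega_{\beta_1}.$$

At $\beta_0$, the quantity $B$ in Proposition 10 is at most $p^{1/20}$. Hence

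$$\sum_{k>p^{1/10}}\frac{B^k}{k!}\le\sum_{k>p^{1/10}}\Big(\frac{eB}k\Big)^k=o(1).$$

Outside an event of probability $o(1)$, a failure of $\Omega_*$ to detect rank $t$ therefore yields a $t$-small function that vanishes on $\Omega_*$ and has cover degree $k\le p^{1/10}$.

Let $\mathcal L$ be its family of $k$ lines. By Lemma 7, each line has fewer than $t$ private points in $\Omega_*$. By the definition of $\lambda_t$, each has at least $t$ points in $\Omega_*$. Consequently:

(A) every line of $\mathcal L$ has fewer than $t$ private points in $\Omega_{\beta_0}$;

(B) every line of $\mathcal L$ meets another line of $\mathcal L$ at a point of $\Omega_{\beta_1}$.

We show that with high probability no nonempty family of at most $p^{1/10}$ lines has both properties. For a fixed family of $k$ lines, the sets of private points are disjoint and have size at least $p-k$. By (6), property (A) has probability at most $q^k$, where $q=p^{-1.97}$. It is independent of the marks at the intersection points.

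If (B) holds, repeatedly choose a line containing none of the points chosen so far, and choose on it a point as in (B). This produces distinct intersection points $x_1,\dots,x_j\in\Omega_{\beta_1}$. Let $n_i\ge1$ count the lines of $\mathcal L$ that contain $x_i$ and no earlier point. Then $n_1+\dots+n_j=k$. If $n_i=1$, the point $x_i$ lies on a line introduced at an earlier step.

Fix $(n_1,\dots,n_j)$ and take a union bound over the points and lines, one step at a time. When $n_i\ge2$, there are at most $p^2(p+1)^{n_i}$ choices for $x_i$ and its new lines. When $n_i=1$, there are at most $kp(p+1)$ choices. The probability for each complete choice is at most $\prod_i\beta_1q^{n_i}$. For large $p$,

$$p^2(p+1)^n\beta_1q^n\le p^{-n/3}\quad(n\ge2),\qquad kp(p+1)\beta_1q\le p^{-1/3}.$$

There are fewer than $2^k$ compositions of $k$. The total probability is at most $\sum_{k\ge1}(2p^{-1/3})^k=o(1)$.

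Thus $\Omega_*$ detects rank $t$ with high probability. Lemma 11 gives the opposite inequality $\tau_t\ge\lambda_t$. □

*Proof of Corollary 3.* Lemma 11 gives $\tau_t\ge\max\{tp,\lambda_1\}$, and Lemma 12 gives $\lambda_1/(p\log p)\to2$ in probability. Together with Theorem 1, these prove the first two statements. The third follows from Theorem 2 and Lemma 12. □

## 6 Random erasure budgets

By Lemma 11, an adversary can destroy uniqueness at rank $R\le p/2$ by erasing $p-2R+1$ labels on one line. The random budget is much larger.

**Corollary 13.** *Let $p$ be prime and $1\le R\le p/2$. Erase the Weyl coefficients one at a time, in a uniformly random order.*

1. *With high probability, all complex matrices of rank at most $R$ remain determined until $\Theta\big(p(R+\log p)\big)$ coefficients are left. The implied constants are absolute.*
2. *If $2R\le c\log p$, then with high probability uniqueness is lost at the first erasure that leaves fewer than $2R$ labels on some line.*
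3. *The order in the first statement is unchanged if one only asks to distinguish density matrices of rank at most $R$.*

*Proof.* Every matrix of rank at most $2R$ is a difference of two matrices of rank at most $R$. The first two statements therefore follow from Corollary 3 and Theorem 2, with $t=2R$ and the order reversed.

For density matrices only the lower bound needs proof. Those of rank exactly $R$ form a real manifold of dimension $2Rp-R^2-1\ge Rp$. A continuous injection of it into $\mathbb C^m$ requires $m\ge Rp/2$.

Also, for $v\ne0$, two distinct spectral projections of $W(v)$ are pure states whose difference is supported on $\mathbb F_pv\setminus\{0\}$. The retained labels must meet all $p+1$ of these disjoint sets. For $\beta=(\log p)/(2p)$, each set is missed by $\Omega_\beta$ independently with probability $p^{-1/2+o(1)}$. With high probability, order $p\log p$ labels are therefore necessary. □

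Uniqueness at this sample size cannot in general be strengthened to restricted isometry. Define the lower isometry constant

$$\alpha_t(\beta)=\inf_{\substack{C\ne0\\ \operatorname{rank}C\le t}}\frac{\sum_{g\in\Omega_\beta}|c_g|^2}{\beta\sum_{g\in G}|c_g|^2}.$$

The following is a matrix form of the coupon-collector obstruction for partial Fourier matrices [3, 14].

**Proposition 14** (Failure of restricted isometry)**.** *Let $1\le t\le p$ and $0<\beta\le1/2$ vary with $p$. If $\beta p^2=o(tp\log p)$, then $\alpha_t(\beta)\to0$ in probability.*

*Proof.* Put $L=\lceil(\log p)/(8\beta)\rceil$. Represent residues $b$ by integers of least absolute value, and let $I=\{b:|b|\le L\}$. Each of the $p$ disjoint sets $\{a\}\times I$ is missed with probability at least

$$e^{-2\beta(2L+1)}\ge e^{-3}p^{-1/2}.$$

With high probability one of them is missed. Condition on the marks in $\mathbb F_p\times I$, and choose such an $a$.

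The matrix $C=X^a\sum_{j=0}^{t-1}e_je_j^*$ has rank $t$. It is supported on $\{a\}\times\mathbb F_p$, with

$$c_{a,b}=\frac1p\sum_{j=0}^{t-1}\omega^{-bj},\qquad \sum_b|c_{a,b}|^2=\frac tp,\qquad |c_{a,b}|\le\frac1{2|b|}\quad(b\ne0).$$

The conditional expectation of its ratio in the definition of $\alpha_t(\beta)$ is at most $p/(2Lt)\le4\beta p/(t\log p)=o(1)$. Markov's inequality finishes the proof. □

Thus, if $t\to\infty$ and $t=o(p)$, a sufficiently large constant times $p(t+\log p)$ coefficients give uniqueness while the lower isometry constant tends to zero.

The hypothesis on the dimension cannot be dropped from Theorem 1. Suppose $t$ divides $d$, and let $Z_d$ be the clock matrix in dimension $d$. The scaled projector $\sum_{j<d/t}Z_d^{jt}$ used in [1] has rank $t$ and $d/t$ terms. Its left Weyl translates have $td$ pairwise disjoint supports. If $t\log d\le d$ and labels are retained independently with probability $t\log d/(4d)$, each of these supports is missed with probability at least $d^{-1/2}$. A sample of expected size $\frac14td\log d$ then fails with probability tending to one as $d\to\infty$.

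## 7 Checks, dependencies and status

No computer calculation enters the proofs. Apart from standard facts of algebra, topology and probability, all ingredients are proved above. In particular, the arguments do not depend on the transfer theorems of [1]. Lemmas 6, 7 and 9 describe the reduced function $F$. Its support may be smaller than that of the complex matrix, and only this inclusion is used.

The threshold is determined asymptotically for $t=o(\log p)$, and it is identified with the line time for $t\le c\log p$. For larger $t$ it is determined only up to absolute constant factors. We do not know whether $\tau_t=(1+o(1))\,t(2p-t)$ when $t/\log p\to\infty$.

The main theorems are for the cyclic Weyl basis in prime dimension. They do not cover tensor products of qubit Pauli matrices, and they do not determine the worst-case rank profiles in composite dimensions that [1] leaves open. They establish uniqueness from exact data and provide no efficient decoder.
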